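# Polynomial-Size Approximate Convex Envelopes for Quantile Minimization Problems with Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex relaxations of the average of $T$ quantiles of linear scenario costs. The costs lie in $[0,1]$, the $n$ variables range over a polytope in the unit simplex, and the tail probability is $\beta\le 1/2$. We allow an additive error $\varepsilon$ in the value and a relative error $\delta$ in $\beta$. For fixed tolerances, we show that one linear program of polynomial size captures the convex envelope of the entire objective. It is built from random scenario clusters and is correct with high probability. Its size is linear in $1/\beta$ and polylogarithmic in the total number of scenarios. For one quantile, its size depends on $n$ through the factor $n^{O(\varepsilon^{-2}\log(1/\delta))}$. We prove that this exponent is optimal up to a constant factor, even among semidefinite formulations, if the tolerances are small and $\varepsilon^{-2}\ln(1/\delta)\le\sqrt n$. The lower bound uses no complexity assumption.

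2020 *Mathematics Subject Classification.* 90C11, 90C15, 90C22.

*Key words and phrases.* Quantile Minimization, Value-at-Risk, Convex Envelopes, Extended Formulations, Scenario Clustering.

## 1. Introduction

Decisions under uncertainty are often judged by a quantile of their cost, also called the Value at Risk (VaR). For finitely many scenarios, a quantile can be modeled with one binary variable per scenario, but the linear relaxation of this model is weak. Cattaruzza, Labbé, Petris, Roland, and Schmidt [6] minimize sums of quantiles that arise in maintenance planning and portfolio optimization. They improve the dual bounds by covering inequalities and by clustering scenarios. Substantial gaps remain on many of their instances, and it is natural to ask how much of such a gap a formulation of manageable size could remove. The benchmark is the convex envelope of the objective, which implies every valid linear lower bound.

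Several kinds of relaxations are known. Linear relaxations for the VaR are given in [15], and the covering inequalities of [6] generalize those of [17]. Quantile bounds and the closure of quantile cuts are studied in [1, 21], and scenario partitions in [18]. The exact disjunctive formulation has exponential size. Enumerating sparse points of the simplex, as in [3], gives additive approximations, but the exponent grows with the number of scenarios or as the tail probability decreases. Small tail probabilities, however, are the usual case for the VaR.

We consider costs in $[0,1]$ and polytopes in the unit simplex. We tolerate an additive error $\varepsilon$ and a change of the tail probability from $\beta\le1/2$ to $(1+\delta)\beta$. Our results are as follows.

1. The convex envelope of an average of $T$ quantiles is captured by a linear program of polynomial size for fixed $\varepsilon$ and $\delta$ (Theorem 1). The exponent of $n$ is $O(\varepsilon^{-2}\log(1/\delta))$ for $T=1$ and $O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$ in general. It does not depend on $\beta$, on $T$, or on the number of scenarios. The benchmark is the envelope of the whole sum, which dominates the sum of the individual envelopes.
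2. For small tolerances with $\varepsilon^{-2}\ln(1/\delta)\le\sqrt n$, some instances require semidefinite formulations of size $n^{\Omega(\varepsilon^{-2}\log(1/\delta))}$ (Theorem 2). In this range, the exponent in the first result is thus optimal if $T=1$ or $\delta\le\varepsilon$.
3. Consider one quantile over the simplex with $N$ equally likely scenarios, $k\le N/2$ of which may exceed it. Without any change of the level, size $n^{O(\varepsilon^{-2}\log 2k)}N\log^{O(1)}N$ suffices. This exponent is optimal for small $\varepsilon$ if $k\ge(\varepsilon^{-2}\ln n)^2$ and $\varepsilon^{-2}\ln k\le\sqrt n$ (Corollaries 1 and 2).

The closest algorithmic result that we know is due to Diakonikolas, Kane, and Manurangsi [8]. They use online learning to approximately minimize the margin error of a halfspace, a problem akin to a single quantile, with the same exponent as in our case $T=1$. Under the Gap Exponential Time Hypothesis, they show that the quadratic dependence on the inverse margin is necessary. Their algorithm searches for one solution and does not provide a convex relaxation. Our lower bound follows the recent strategy of Kothari and Lin [11] and of Pelleriti and Pokutta [16], and it requires a new estimate for large alphabets. Further borrowed ideas are credited where they are used.

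Section 2 fixes the setting. Section 3 develops a convergent hierarchy of valid inequalities, and Section 4 compresses it by scenario clustering. Section 5 contains the lower bound, and Section 6 concludes.

## 2. Problem Statement

We write $[n]=\{1,\dots,n\}$ and $\Delta_n=\{x\in\mathbb R^n_{\ge0}:\sum_i x_i=1\}$ with $n\ge2$. Let $X\subseteq\Delta_n$ be a nonempty polytope given by equations and $m\ge n$ inequalities. Each period $t\in[T]$ has a finite scenario set $\mathcal S_t$, and its random cost vector $c_t$ equals $c_t^s\in[0,1]^n$ with probability $p_t^s$. We set $N=\sum_t|\mathcal S_t|$.

For a tail probability $\beta=1-\tau\in(0,1)$, the $\tau$-quantiles and their average are

$$Q_t^\beta(x)=\min\{q:\mathbb P(c_t^\top x>q)\le\beta\},\qquad F_\beta(x)=\frac1T\sum_{t=1}^TQ_t^\beta(x).$$

By definition,

$$\mathbb P\big(c_t^\top x>Q_t^\beta(x)\big)\le\beta<\mathbb P\big(c_t^\top x\ge Q_t^\beta(x)\big).\tag{1}$$

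The convex envelope $\check F_\beta$ is the largest convex function below $F_\beta$ on $X$. From now on, $\beta\le1/2$, $0\le\delta\le1/2$, and $\beta'=(1+\delta)\beta$.

**Definition 1.** A convex function $g\colon X\to\mathbb R$ is an *$(\varepsilon,\delta)$-relaxation* if

$$\check F_{\beta'}(x)-\varepsilon\le g(x)\le F_\beta(x)\quad\text{for all }x\in X.$$

We write $\operatorname{val}(g,u)=\min_{x\in X}\{g(x)+u^\top x\}$. A polyhedral $(\varepsilon,\delta)$-relaxation satisfies

$$\operatorname{val}(F_{\beta'},u)-\varepsilon\le\operatorname{val}(g,u)\le\operatorname{val}(F_\beta,u)\quad\text{for all }u\in\mathbb R^n.$$

In particular, it serves for all weightings of expected costs and quantiles at once.

A *linear formulation* of $g$ is a polyhedron that projects onto the epigraph of $g$. Its size is its number of inequalities. A *semidefinite formulation* of size $d$ of a set represents it as an affine image of an affine section of the cone of positive semidefinite $d\times d$ matrices. For a function, we apply this notion to its epigraph. Linear formulations correspond to diagonal matrices. All constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

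## 3. Valid Inequalities

We first observe that the covering inequalities alone can leave a constant gap.

**Example 1.** Let $T=1$, $X=\Delta_n$, $\beta<1/3$, and $\delta<1/2$. With probability $3\beta$, the vector $c$ is uniform on $\{0,1\}^n$. One additional scenario with zero costs has the remaining probability. By symmetry, $\mathbb P(c^\top x\ge1/2)\ge3\beta/2$, so $\check F_{\beta'}\ge1/2$.

For a scenario set $A$ with $\mathbb P(A)>\beta$, Inequality (15) of [6] reads

$$q\ge a^\top x,\qquad a_i=\frac{(\mathbb P(A,\,c_i=1)-\beta)_+}{\mathbb P(A)-\beta}.$$

Unless $a=0$, deleting the additional scenario from $A$ only strengthens it. Afterward, $\beta<\mathbb P(A)\le3\beta$. With $P_i=\mathbb P(c_i=1\mid A)$, we obtain $a_i\le\frac32(P_i-\frac13)_+\le\frac14+\frac32|P_i-\frac12|$. Bessel's inequality on the cube gives $\sum_i(P_i-\frac12)^2\le\frac34$. At the barycenter, all these inequalities together thus yield a bound of at most $1/4+2/\sqrt n$.

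### 3.1. Convex Order Statistics

An *expression* is built from linear functions on $X$ by positive scaling and three binary operations: the sum, the maximum, and the convex envelope of the minimum. Its *length* is the number of linear functions in it, counted with repetition.

An expression of length $\ell$ defines a polyhedral convex function with a linear formulation of size $O(m\ell)$, which can be written down in polynomial time. Indeed, sizes add up under sums and maxima. For the third operation, the two epigraphs have the same recession cone, so the disjunctive formulation of Balas [4] applies and needs two further inequalities.

Let $\operatorname{ord}_j$ denote the $j$th smallest entry of a list. The next proposition uses the idea of Fiorini, Huynh, and Weltge [9] of evaluating a monotone formula on convex sets. Its second inequality says that the quantile bound of [1] holds for all objectives simultaneously.

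**Proposition 1.** *Let $g_1,\dots,g_L$ be expressions of length at most $\ell$ and let $j\in[L]$. One can construct an expression $g=\operatorname{co}_j(g_1,\dots,g_L)$ of length at most $L^{O(1)}\ell$ such that, for all $x\in X$ and $u\in\mathbb R^n$,*

$$g(x)\le\operatorname{ord}_j\big(g_l(x):l\in[L]\big),\qquad \operatorname{val}(g,u)\ge\operatorname{ord}_j\big(\operatorname{val}(g_l,u):l\in[L]\big).\tag{2}$$

*Proof.* There are explicit sorting networks of depth $O(\log L)$ [2]. Unfolding the $j$th output gives a formula for $\operatorname{ord}_j$ that consists of binary minima and maxima and has $L^{O(1)}$ leaves. Insert the functions $g_l$ and replace each minimum by the convex envelope of the minimum.

At a maximum gate, the value at $x$ is the maximum of the input values, and $\operatorname{val}(\cdot,u)$ is at least the maximum of those of the inputs. At a minimum gate, the value at $x$ is at most the minimum of the input values, and $\operatorname{val}(\cdot,u)$ equals the minimum of those of the inputs. Since the formula is monotone, induction gives (2). □

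For odd $L$, we call $\operatorname{co}_{(L+1)/2}$ the *convex median*.

### 3.2. A Convergent Hierarchy

We iterate Proposition 1 and measure progress with the entropy potential from online convex optimization; see, e.g., [19]. Let $\psi(x)=\sum_ix_i\ln x_i\in[-\ln n,0]$. For $\eta>0$ and integers $i\ge0$, define

$$\Phi_i(u)=\min_{x\in X}\big\{i\check F_{\beta'}(x)+u^\top x+\psi(x)/\eta\big\}.$$

Then $\Phi_0(u)\le\operatorname{val}(0,u)$ and, for $M\ge1$,

$$\frac{\Phi_M(Mu)}{M}\ge\operatorname{val}(\check F_{\beta'},u)-\frac{\ln n}{\eta M}.\tag{3}$$

**Proposition 2.** *For every $i\ge0$ and $u\in\mathbb R^n$, there is a point $\tilde x\in X$ such that*

$$\Phi_i(u+c)\ge\Phi_{i+1}(u)+c^\top\tilde x-F_{\beta'}(\tilde x)-\eta/2\quad\text{for all }c\in[0,1]^n.$$

*Proof.* Let $\tilde x$ minimize the function $J$ in the definition of $\Phi_i(u)$. By Pinsker's inequality, $\psi$ is $1$-strongly convex on $\Delta_n$ with respect to $\|\cdot\|_1$. Hence, for all $x\in X$,

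$$J(x)+c^\top x\ge J(\tilde x)+c^\top\tilde x+\frac{\|x-\tilde x\|_1^2}{2\eta}-\|x-\tilde x\|_1\ge J(\tilde x)+c^\top\tilde x-\frac\eta2.$$

Moreover, $J(\tilde x)+F_{\beta'}(\tilde x)\ge J(\tilde x)+\check F_{\beta'}(\tilde x)\ge\Phi_{i+1}(u)$. □

The same point $\tilde x$ works for all scenarios of all periods. This is why the following hierarchy converges to the envelope of the sum.

**Proposition 3.** *Suppose that the scenarios of each period are equally likely. Set $g_0=0$ and*

$$g_{i+1}=\frac1T\sum_{t=1}^T\operatorname{co}_{\lceil\tau|\mathcal S_t|\rceil}\big(g_i+(c_t^s)^\top x:s\in\mathcal S_t\big).$$

*Then $g_M/M$ is a $(\sqrt{2\ln(n)/M},\,0)$-relaxation for every $M\ge1$.*

*Proof.* Let $\delta=0$. The first inequality in (2) gives $g_i\le iF_\beta$ by induction. We claim that $\operatorname{val}(g_i,u)\ge\Phi_i(u)-i\eta/2$ for all $u$. This holds for $i=0$. If it holds for $i$, then Proposition 2 yields

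$$\operatorname{val}(g_i,u+c_t^s)\ge\Phi_{i+1}(u)+(c_t^s)^\top\tilde x-F_\beta(\tilde x)-(i+1)\eta/2.$$

Taking the order statistic over $s$ and the average over $t$ turns $(c_t^s)^\top\tilde x$ into $F_\beta(\tilde x)$. The minimum of an average is at least the average of the minima, so (2) proves the claim for $i+1$.

Now choose $\eta=\sqrt{2\ln(n)/M}$. By (3), $\operatorname{val}(g_M/M,u)\ge\operatorname{val}(\check F_\beta,u)-\eta$ for all $u$. Thus, every affine minorant of $\check F_\beta$ lies below $g_M/M+\eta$. □

This hierarchy is deterministic, but its size bound $m(2N)^{O(M)}$ is only quasi-polynomial for fixed accuracy.

## 4. A Random Scenario Clustering Approach

To obtain polynomial size, each level may only use a number of branches that is independent of $n$, $T$, $N$, and $\beta$. A *random cluster* of period $t$ consists of $\lceil1/\beta\rceil$ independent samples of $c_t$. Its cost $h(x)$ is the maximum of $c^\top x$ over these samples. Order statistics of such sampled problems are used for statistical lower bounds in [13].

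Let $\varepsilon,\delta\in(0,1/2]$, and set $\omega=(1-\beta)^{\lceil1/\beta\rceil}$ and $\omega'=(1-\beta')^{\lceil1/\beta\rceil}$. By (1), every fixed $x$ satisfies

$$\mathbb P\big(h(x)\le Q_t^\beta(x)\big)\ge\omega,\qquad\mathbb P\big(h(x)<Q_t^{\beta'}(x)\big)\le\omega'.\tag{4}$$

We have $\omega\ge1/8$ and $\omega'/\omega\le(1-\delta\beta)^{1/\beta}\le e^{-\delta}\le1-\delta/2$. Hence, $\omega-\omega'\ge\delta/16$ for every $\beta\le1/2$.

Set $\eta=\varepsilon/4$. Let $K=1$ if $T=1$ and $K=\lceil2/\eta^2\rceil$ otherwise. Further, let

$$L=\lceil512\,\delta^{-2}\ln(16K)\rceil,\quad j=\Big\lceil\frac{L(\omega+\omega')}2\Big\rceil,\quad\pi=\frac1{8KL},\quad M=\lceil\eta^{-2}\ln n\rceil.$$

Finally, $R$ and $R^*$ are the smallest odd integers with

$$R\ge8\ln(1/\pi),\qquad R^*\ge8\ln\big(2^{n+1}(N^2+m)^{n^2}\big).$$

**Algorithm 1** (Clustered relaxation). All random choices and recursive calls are independent.

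- $\mathrm{Step}(g)$: Draw $t_1,\dots,t_K$ uniformly from $[T]$. For each $a\in[K]$, draw $L$ random clusters of period $t_a$ with costs $h_{a1},\dots,h_{aL}$. Return $\frac1K\sum_{a=1}^K\operatorname{co}_j(g+h_{a1},\dots,g+h_{aL})$.
- $\mathrm{Build}(0)$: Return the zero function.
- $\mathrm{Build}(i+1)$: Return the convex median of $R$ runs of $\mathrm{Step}(\mathrm{Build}(i))$.
- *Output:* The convex median of $R^*$ runs of $\mathrm{Build}(M)/M-\eta$.

The median in each level restores the failure probability, as in von Neumann's reliable circuits [14]. This keeps $K$, $L$, and $R$ independent of the depth $M$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$. Set $\rho=1/\delta$ if $T=1$ and $\rho=1/(\varepsilon\delta)$ otherwise. With probability at least $1-2^{-n}$, Algorithm 1 returns an $(\varepsilon,\delta)$-relaxation. The output has a linear formulation of size at most*

$$\frac m\beta\;n^{O(\varepsilon^{-2}\log\rho)}\,\log^{O(1)}(N+m),$$

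*which can be constructed in time polynomial in this bound and the input length.*

*Proof.* We repeatedly use one consequence of Hoeffding's inequality. If each of $R$ independent trials fails with probability at most $1/4$, then at least half of them fail with probability at most $e^{-R/8}$.

*One step.* For the samples drawn in one call of Step, let

$$\hat F(x)=\frac1K\sum_{a=1}^K\operatorname{ord}_j\big(h_{a1}(x),\dots,h_{aL}(x)\big).$$

Fix $x$. By (4) and Hoeffding's inequality, the $a$th order statistic exceeds $Q_{t_a}^\beta(x)$ with probability at most $\exp(-2L(\delta/32)^2)\le1/(16K)$. The same bound holds for the event that it is smaller than $Q_{t_a}^{\beta'}(x)$. Sampling the periods causes an error above $\eta$ in a given direction with probability at most $e^{-4}<1/16$, and it causes no error if $T=1$. Therefore,

$$\mathbb P\big(\hat F(x)>F_\beta(x)+\eta\big)\le\tfrac18,\qquad\mathbb P\big(\hat F(x)<F_{\beta'}(x)-\eta\big)\le\tfrac18.\tag{5}$$

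*Induction.* Let $G_i$ be the output of $\mathrm{Build}(i)$. We show that, for each fixed $x\in X$ and each fixed $u\in\mathbb R^n$,

$$\mathbb P\big(G_i(x)>iF_\beta(x)+i\eta\big)\le\pi,\tag{6}$$

$$\mathbb P\big(\operatorname{val}(G_i,u)<\Phi_i(u)-\tfrac32i\eta\big)\le\pi.\tag{7}$$

Both statements hold for $i=0$. Suppose that they hold for $i$, and let $G=\mathrm{Step}(G_i)$.

By (2), $G(x)\le G_i(x)+\hat F(x)$. Thus, $G(x)\le(i+1)(F_\beta(x)+\eta)$ except with probability $\pi+1/8\le1/4$.

Next, fix $u$ and take the point $\tilde x$ from Proposition 2, which is not random. Let $c_{al}$ be a member of the corresponding cluster with $c_{al}^\top\tilde x=h_{al}(\tilde x)$. These vectors are independent of $G_i$. Hence, except with probability $KL\pi=1/8$, the event in (7) occurs for none of the vectors $u+c_{al}$. In that case,

$$\operatorname{val}(G_i+h_{al},u)\ge\operatorname{val}(G_i,u+c_{al})\ge\Phi_{i+1}(u)+h_{al}(\tilde x)-F_{\beta'}(\tilde x)-\tfrac12\eta-\tfrac32i\eta$$

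for all $a$ and $l$. By (2) and averaging, the same lower bound holds for $\operatorname{val}(G,u)$ with $\hat F(\tilde x)$ in place of $h_{al}(\tilde x)$. Using (5) at $\tilde x$, we get $\operatorname{val}(G,u)\ge\Phi_{i+1}(u)-\frac32(i+1)\eta$ except with probability $1/4$.

By (2), the convex median inherits each of these two bounds whenever a majority of its inputs satisfies it. Since $e^{-R/8}\le\pi$, this proves (6) and (7) for $i+1$.

*From fixed points to all points.* Let $g$ be the output. By (3), (6), (7), and the final median, each of the inequalities

$$g(x)\le F_\beta(x),\qquad\operatorname{val}(g,u)\ge\operatorname{val}(\check F_{\beta'},u)-\varepsilon\tag{8}$$

fails with probability at most $e^{-R^*/8}$ for fixed $x$ and $u$. Here, the total loss in the second inequality is at most $\eta+\frac32\eta+\eta\le\varepsilon$.

The hyperplanes $(c_t^s-c_t^{s'})^\top x=0$ subdivide $X$ into polytopes on which $F_\beta$ and $F_{\beta'}$ are affine. The set $\mathcal V$ of their vertices has at most $(N^2+m)^n$ elements. As $g$ is convex, the first inequality in (8) holds on $X$ once it holds on $\mathcal V$. Moreover, the graph of $\check F_{\beta'}$ is the lower convex hull of $|\mathcal V|$ points, and $\dim X\le n-1$. Thus, $\check F_{\beta'}$ is the maximum of at most $|\mathcal V|^n$ affine functions $b-u^\top x$. The second inequality in (8) for these vectors $u$ implies $g\ge\check F_{\beta'}-\varepsilon$. By a union bound, the failure probability is at most $2(N^2+m)^{n^2}e^{-R^*/8}\le2^{-n}$.

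*Size.* The length $\ell_i$ of $G_i$ satisfies $\ell_{i+1}\le B(\ell_i+\lceil1/\beta\rceil)$ with $B=K(RL)^{O(1)}=\rho^{O(1)}$. Hence,

$$\ell_M\le(2B)^M\lceil1/\beta\rceil=\beta^{-1}n^{O(\varepsilon^{-2}\log\rho)}.$$

The final median contributes the factor $(R^*)^{O(1)}$. □

### 4.1. Application to the Maintenance Planning Problem

In the maintenance model of [6], each intervention in a set $\mathcal I$ receives one starting time. Dividing the variables by $|\mathcal I|$ thus places the linear relaxation of the feasible set in a simplex. If the costs lie in $[0,\sigma_{\max}]$, the error $\varepsilon$ corresponds to $\varepsilon|\mathcal I|\sigma_{\max}$ in the original units.

The model penalizes the excess $\max\{Q_t^\beta(x),\bar c_t^\top x\}-\bar c_t^\top x$ with $\bar c_t=\mathbb E[c_t]$. To cover it, we add $\bar c_t$ to every cluster of period $t$ and to the vectors that define the subdivision, so that $N$ at most doubles. Taking a maximum with $\bar c_t^\top x$ commutes with order statistics. The proof above therefore applies to $\max\{Q_t^\beta(x),\bar c_t^\top x\}$, and the linear term is subtracted afterward.

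Up to the two tolerances, the resulting linear program is as strong as keeping all scenario variables of all periods binary and relaxing only the starting times. We make no claim about the gap caused by relaxing the starting times.

### 4.2. Application to the Portfolio Optimization Problem

Here $T=1$. Since the weights sum to one, bounded losses can be mapped affinely to $[0,1]$. For equally likely scenarios, the tolerance in the level can be removed.

**Corollary 1.** *Let $T=1$, $X=\Delta_n$, and $\varepsilon\in(0,1/2]$. Suppose that there are $N$ equally likely scenarios and that $\beta=k/N$ for an integer $1\le k\le N/2$. Then there is an $(\varepsilon,0)$-relaxation with a linear formulation of size $n^{O(\varepsilon^{-2}\log2k)}N\log^{O(1)}N$.*

*Proof.* Apply Theorem 1 with $\delta=1/(2k)$. Since $\beta'=(k+1/2)/N$, we have $F_{\beta'}=F_\beta$. □

## 5. A Matching Lower Bound

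We first show that a small semidefinite formulation cannot exclude random lists of symbols. We then encode this task in a quantile.

### 5.1. Semidefinite Formulations and Random Lists

Let $w\ge1$ and $\kappa\ge256w^2$ be integers, and let $\Sigma$ be a set with $2\le|\Sigma|\le\kappa^w$. Put $\nu=1/(8w)$ and $\theta=\kappa^{-1/8}$. All expectations in this subsection refer to uniform distributions. Choose a real orthonormal basis $\chi_1=1,\chi_2,\dots,\chi_{|\Sigma|}$ of the functions on $\Sigma$, and set

$$v(y)=\big(1,\theta\chi_2(y),\dots,\theta\chi_{|\Sigma|}(y)\big)^\top,\quad y\in\Sigma.$$

For a function $A$ of a list $W\in\Sigma^\kappa$, planting $y$ at a random position gives

$$(\mathcal PA)(y)=\frac1\kappa\sum_{l=1}^\kappa\mathbb E[A(W)\mid W_l=y].$$

The idea of factorizing a smoothed matrix function so that the factor has little weight in high degrees is due to [11]. The following version retains a power of $\kappa$ per degree.

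**Proposition 4.** *Let $A$ be a function on $\Sigma^\kappa$ with values in the positive semidefinite matrices of some fixed order. Then there is a matrix $\Gamma\succeq0$ with*

$$(v(y)\otimes I)^\top\Gamma\,(v(y)\otimes I)=(\mathcal PA)(y)\ \text{ for all }y\in\Sigma,\qquad\operatorname{tr}\Gamma^{1+\nu}\le\mathbb E\operatorname{tr}A^{1+\nu}.$$

*Proof.* For a random positive semidefinite matrix $Z$, let $H(Z)=\mathbb E\operatorname{tr}Z^{1+\nu}-\operatorname{tr}(\mathbb EZ)^{1+\nu}$. Chen and Tropp [7] prove that this entropy is subadditive for exponents in $[1,2]$. For a function $Z$ of two independent variables, with partial expectations $\mathbb E_1$ and $\mathbb E_2$, their theorem states that

$$H(Z)\le\big(H(Z)-H(\mathbb E_1Z)\big)+\big(H(Z)-H(\mathbb E_2Z)\big).$$

Thus, $H(\mathbb E_1Z)+H(\mathbb E_2Z)\le H(Z)$, and induction gives $\sum_lH(\mathbb E[A\mid W_l])\le H(A)$. Put $B=\mathcal PA$ and $\bar B=\mathbb EB=\mathbb EA$. Convexity of $Z\mapsto\operatorname{tr}Z^{1+\nu}$ now implies

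$$H(B)\le H(A)/\kappa.\tag{9}$$

Expand $B(y)^{1/2}=\sum_i\chi_i(y)S_i$. Define the block row $S=(S_1,\theta^{-1}S_2,\dots,\theta^{-1}S_{|\Sigma|})$ and $\Gamma=S^\top S$. Since $S(v(y)\otimes I)=B(y)^{1/2}$, the claimed identity holds.

Let $V=\sum_{i\ge2}S_i^2=\bar B-S_1^2$. Then $SS^\top=\bar B+(\theta^{-2}-1)V\preceq\theta^{-2}\bar B$, and $SS^\top$ has the same nonzero eigenvalues as $\Gamma$. Convexity of the trace function and operator monotonicity of $Z\mapsto Z^\nu$ give

$$\operatorname{tr}\Gamma^{1+\nu}-\operatorname{tr}\bar B^{1+\nu}\le(1+\nu)(\theta^{-2}-1)\operatorname{tr}\big(V(SS^\top)^\nu\big)\le2\theta^{-4}\operatorname{tr}(V\bar B^\nu).\tag{10}$$

For scalars $a,b\ge0$, we have

$$\nu\,b^\nu(\sqrt a-\sqrt b)^2\le a^{1+\nu}-b^{1+\nu}-(1+\nu)b^\nu(a-b).$$

For $b=1$, this follows from $a^{1+\nu}\ge a+\nu a\ln a$ and $a\ln a\ge2a-2\sqrt a$. The general case follows by homogeneity and continuity. Apply it to each pair of an eigenvalue $a$ of $B(y)$ and an eigenvalue $b$ of $\bar B$. Weight the pair by the squared inner product of the corresponding unit eigenvectors, sum over all pairs, and average over $y$. The linear term vanishes, and we obtain

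$$\nu\,\mathbb E\operatorname{tr}\big(\bar B^\nu(B^{1/2}-\bar B^{1/2})^2\big)\le H(B).$$

Since $\mathbb E(B^{1/2}-\bar B^{1/2})^2=V+(S_1-\bar B^{1/2})^2\succeq V$, it follows that $\nu\operatorname{tr}(V\bar B^\nu)\le H(B)$. By (9), the right-hand side of (10) is at most $16w\kappa^{-1/2}H(A)\le H(A)$, which proves the claim. □

Now let $W\in\Sigma^{r\times\kappa}$ consist of $r$ lists. For $x$ in the unit simplex of $\mathbb R^{[r]\times\Sigma}$, let $x(W)$ be the total weight of the pairs $(j,y)$ such that $y$ occurs in the $j$th list. A random word in $\Sigma^r$ is *$D$-wise uniform* if every set of at most $D$ of its coordinates is uniformly distributed. The next proof uses the bounded-independence test of [16].

**Proposition 5.** *Let $D\ge1$ be an integer, let $z$ be uniform on a finite set, and let $\sigma(z)\in\Sigma^r$ be $4D$-wise uniform. Suppose that a subset $Y$ of the unit simplex has a semidefinite formulation of size $d$ and contains all points $e^z=\frac1r\sum_je_{(j,\sigma_j(z))}$. Then $f(W)=\sup_{x\in Y}x(W)$ satisfies*

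$$1-\mathbb Ef(W)\le d^2\,6^r\kappa^{-D/16}.$$

*Proof.* *Factorization.* We use the standard factorization and rescaling; see [5, 10]. Restrict the formulation to the smallest face of the semidefinite cone that contains it, so that Slater's condition holds. Strong duality gives matrices $A(W),B_z\succeq0$ of order at most $d$ with

$$f(W)-e^z(W)=\langle A(W),B_z\rangle.\tag{11}$$

Restrict all matrices to the sum of the ranges of the $B_z$. After a congruence, $I$ maximizes the determinant over the convex hull of the $B_z$. The optimality condition gives $\operatorname{tr}B_z\le d$. Since the left-hand side of (11) is at most $1$, we also get $\operatorname{tr}A(W)\le1$.

*A low-degree square.* For $y\in\Sigma^r$, let $\tilde A(y)$ and $\tilde f(y)$ arise from $A$ and $f$ by applying $\mathcal P$ to each of the $r$ lists. Apply Proposition 4 to the first list, for every fixed value of the others. Then apply it to the resulting matrix as a function of the second list, and so on. By linearity of $\mathcal P$, we obtain $\Gamma\succeq0$ with $\operatorname{tr}\Gamma^{1+\nu}\le1$ and

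$$\tilde A(y)=P(y)^\top P(y),\qquad P(y)=\Gamma^{1/2}\big(v(y_r)\otimes\dots\otimes v(y_1)\otimes I\big).$$

Write $P=\sum_{J\subseteq[r]}P_J$, where $P_J$ collects the products of basis functions that are nonconstant exactly in the coordinates in $J$. We call $|J|$ the degree of such a product, and $\|\cdot\|$ denotes the Frobenius norm. For a coordinate projection $\Pi_J$ of rank at most $d\kappa^{w|J|}$, orthonormality and Hölder's inequality give

$$\mathbb E\|P_J\|^2=\theta^{2|J|}\operatorname{tr}(\Gamma\Pi_J)\le\kappa^{-|J|/4}\big(d\kappa^{w|J|}\big)^{\nu/(1+\nu)}\le d\kappa^{-|J|/8}.$$

Let $P'=\sum_{|J|\le D}P_J$ and $S=(P')^\top P'\succeq0$. We have $\|P(y)\|^2=\operatorname{tr}\tilde A(y)\le1$. Since $P_J=\prod_{j\in J}(\mathrm{id}-\mathbb E_j)\prod_{j\notin J}\mathbb E_j\,P$, it follows that $\|P_J(y)\|\le2^{|J|}$ and $\|P'(y)\|\le3^r$. Hence, $\|\tilde A-S\|\le(1+3^r)\|P-P'\|$ pointwise.

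Let $G$ be the orthogonal projection of $\tilde A$ onto the functions of degree at most $2D$. As $S$ has degree at most $2D$,

$$\mathbb E\|G-S\|^2\le\mathbb E\|\tilde A-S\|^2\le16^r\,2^r\,d\,\kappa^{-D/8}.\tag{12}$$

*Evaluation at the words $\sigma(z)$.* Apply $\mathcal P$ to every list in (11). The term $e^z(W)$ becomes a function of $y$ of degree at most one that equals $1$ at $y=\sigma(z)$. Project onto degree at most $2D$ and substitute $y=\sigma(z)$. With $\tilde f^{\le2D}$ denoting the projection of $\tilde f$, this yields

$$\tilde f^{\le2D}(\sigma(z))-1=\langle G(\sigma(z)),B_z\rangle\ge-d\,\|(G-S)(\sigma(z))\|.$$

Both $\tilde f^{\le2D}$ and $\|G-S\|^2$ have degree at most $4D$. Their means at $\sigma(z)$ therefore equal their means under the uniform distribution. The first of these means is $\mathbb Ef(W)$. Averaging over $z$ and using (12) with the Cauchy–Schwarz inequality completes the proof. □

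### 5.2. A Hard Scenario Distribution

For a vector $u$ and $\gamma>0$, let

$$\|u\|_{(\gamma)}=\min\{\|u'\|_1+\gamma\|u''\|_2:u=u'+u''\}.$$

Montgomery-Smith [12] shows that there is an absolute constant $C_0\ge1$ such that a uniform sign vector $\xi$ satisfies

$$\mathbb P\big(\xi^\top u\ge\|u\|_{(\gamma)}/C_0\big)\ge C_0^{-1}e^{-C_0\gamma^2}\tag{13}$$

for all $u$ and $\gamma$. We fix the constants $b=1/(10C_0^2)$ and $w=\lceil6/b^2\rceil$.

Let $\varepsilon$ and $\delta$ be positive and smaller than a suitable absolute constant, and let $\varepsilon^{-2}\ln(1/\delta)\le\sqrt n$. In particular, $n$ is large. We choose the remaining parameters as follows.

- Put $p_0=\sqrt{32\delta}$, and define $\gamma\ge1$ by $C_0^{-1}e^{-C_0\gamma^2}=p_0$.
- Let $r$ be the largest multiple of $w$ for which $\lambda=\gamma/\sqrt r$ satisfies $12C_0\varepsilon\le b\lambda$. Then $r=\Theta(\varepsilon^{-2}\log(1/\delta))$ and $\lambda\le1$.
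- Let $\kappa$ be a prime between $\frac12(n/r)^{1/w}$ and $(n/r)^{1/w}$. Then $\kappa\ge n^{1/(3w)}\ge\max\{2^w,256w^2\}$.

*Blocks and sites.* We use a standard code-based constraint system; compare [20]. Take $w$ independent uniform partitions of the set $[r]$ of *blocks* into groups of size $w$. The resulting $r$ groups are called *sites*. Each block $j$ lies in $w$ sites, and we write $j\sim i$ if it lies in site $i$.

Fix a set of $\ell\le r/(2w)$ blocks and reveal its $w\ell$ incidences one by one. Each of them repeats an earlier site with conditional probability at most $2w\ell/r$. The probability that some $\ell$ blocks meet at most $(w-3/2)\ell$ sites is thus at most

$$(er/\ell)^\ell\,2^{w\ell}(2w\ell/r)^{3\ell/2}.$$

This is at most $3^{-\ell}$ for all $\ell\le\zeta r$, where $\zeta>0$ is an absolute constant. We fix partitions for which none of these events occurs. Among any $\ell$ blocks with $1\le\ell\le\zeta r$, more than $(w-3)\ell$ sites are then met exactly once. Hence, one of the blocks has at least $w-2$ sites that contain none of the others.

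Let $C=\{(\alpha+\alpha' l)_{l\in[w]}:\alpha,\alpha'\in\mathbb F_\kappa\}$ and $\Sigma=\mathbb F_\kappa^w/C$. For a labeling $z\in\mathbb F_\kappa^r$ of the sites, let $z|_j\in\mathbb F_\kappa^w$ be its restriction to the sites of block $j$, and let $\sigma_j(z)=z|_j+C$. A nonzero word of $C$ has at most one zero. If two coordinates of $z|_j$ are fixed and the others are uniform, then $\sigma_j(z)$ is therefore uniform. Removing blocks one at a time shows that $\sigma(z)$ is $\lfloor\zeta r\rfloor$-wise uniform for uniform $z$.

*Variables.* There is one variable $x_{j,a}$ for each $j\in[r]$ and $a\in\mathbb F_\kappa^w$, where the entries of $a$ are indexed by the sites of $j$. These are $r\kappa^w\le n$ variables, and $\Delta$ denotes their simplex. Let $x^z=\frac1r\sum_je_{(j,z|_j)}$.

Given $W\in\Sigma^{r\times\kappa}$, we call $(j,a)$ *allowed* if $a+C$ occurs in the $j$th list. The face of $\Delta$ spanned by the allowed variables is $\Delta(W)$. Let $\operatorname{agr}(a,a')$ be the number of coordinates in which $a$ and $a'$ agree. We call $W$ *good* if

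$$\sum_{j=1}^r\ \max_{a:\,(j,a)\text{ allowed}}\operatorname{agr}(a,z|_j)\le6r\quad\text{for all }z\in\mathbb F_\kappa^r.\tag{14}$$

*Scenarios.* Define

$$u_j(x)=\sum_ax_{j,a}-\frac1r,\qquad(Ux)_{i,\alpha}=\frac1w\sum_{j\sim i}\ \sum_{a:\,a_i=\alpha}x_{j,a}$$

for blocks $j$, sites $i$, and $\alpha\in\mathbb F_\kappa$. The columns of $U$ are probability vectors. Put $\mu=p_0/8$. The cost of a scenario is $c^\top x=\frac12+\frac14\phi(x)$, where $\phi$ is given in the following table and $\xi$ is a uniform sign vector of the appropriate length.

| Type | $\phi(x)$ | Total probability |
|---|---|---|
| 1 | $\xi^\top u(x)$ | $1/4$ |
| 2 | $\lambda/C_0-\xi^\top Ux$ | $\mu$ |
| 3 | $2$ | $1/2-\mu+3\mu p_0/4$ |
| 4 | $-2$ | $1/4-3\mu p_0/4$ |

Each $\phi$ is affine with values in $[-2,2]$ on $\Delta$, so the cost vectors have entries in $[0,1]$. Testing the consistency of labels by random signs also appears in the reduction of [8]. Here, we use the far tail of the signed sums, which produces the factor $\log(1/\delta)$.

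**Proposition 6.** *A uniform $W$ is good with probability at least $1/2$. Moreover,*

$$\mathbb P\big(c^\top x^z>\tfrac12\big)\le\tfrac12-\delta\quad\text{for all }z,\tag{15}$$

$$\mathbb P\big(c^\top x>\tfrac12+3\varepsilon\big)\ge\tfrac12+\delta\quad\text{for all good }W\text{ and all }x\in\Delta(W).\tag{16}$$

*Proof.* Fix $z$. The allowed words of a block can be listed as $\kappa^3$ words, each of which is uniformly distributed. A uniform word $a$ satisfies $\mathbb E\,\kappa^{\operatorname{agr}(a,z|_j)}\le2^w\le\kappa$. Hence, the expectation of $\kappa$ raised to the $j$th maximum in (14) is at most $\kappa^4$. The lists are independent, so Markov's inequality shows that (14) fails for $z$ with probability at most $\kappa^{-2r}$. A union bound over the $\kappa^r$ labelings gives the first claim.

For (15), note that $u(x^z)=0$ and that $Ux^z$ has $r$ nonzero entries, all equal to $1/r$. The vector with entries $\lambda$ on this support has maximum norm at most $1$ and Euclidean norm $\gamma$. Taking the inner product with it shows that $\|Ux^z\|_{(\gamma)}\ge\lambda$. By (13), at least a fraction $p_0$ of the scenarios of type 2 satisfies $\phi(x^z)\le0$. Thus,

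$$\mathbb P(\phi(x^z)>0)\le\tfrac12-\mu+\tfrac34\mu p_0+\mu(1-p_0)=\tfrac12-\tfrac14\mu p_0=\tfrac12-\delta.$$

For (16), we need $\mathbb P(\phi(x)>12\varepsilon)\ge1/2+\delta$. Let $u=u(x)$. If $\|u\|_{(\gamma)}>12C_0\varepsilon$, then type 1 contributes at least $p_0/4=2\mu$ by (13). Together with type 3, this suffices.

Otherwise, $u=u'+u''$ with $\|u'\|_1\le b\lambda$ and $\|u''\|_2\le b/\sqrt r$. Write $x_{j,a}=(1/r+u_j)\pi_j(a)$ with probability distributions $\pi_j$ on the allowed words. Split $x=x^0+x'+x''$ according to the block weights $1/r$, $u'_j$, and $u''_j$. Then $|\xi^\top Ux'|\le b\lambda$ and

$$\|Ux''\|_2^2\le\sum_i\Big(\frac1w\sum_{j\sim i}|u''_j|\Big)^2\le\|u''\|_2^2\le\frac{b^2}r.$$

For each site $i$, the entries $(Ux^0)_{i,\alpha}$ sum to $1/r$. Let $z_i$ be the index of a largest one. By (14),

$$\|Ux^0\|_2^2\le\frac1r\sum_i(Ux^0)_{i,z_i}=\frac1{wr^2}\sum_j\sum_a\pi_j(a)\operatorname{agr}(a,z|_j)\le\frac6{wr}\le\frac{b^2}r.$$

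A scenario of type 2 with $\phi(x)\le12\varepsilon$ must satisfy

$$\xi^\top U(x^0+x'')\ge\lambda/C_0-2b\lambda\ge\frac{4\lambda}{5C_0}.$$

Since $\|U(x^0+x'')\|_2\le2b/\sqrt r$, Hoeffding's inequality bounds the fraction of these scenarios by $\exp(-8C_0^2\gamma^2)\le p_0/2$. Types 2 and 3 hence contribute at least $1/2+\mu p_0/4=1/2+\delta$. □

### 5.3. The Size of Relaxations

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon,\delta\in(0,c_0]$, $\beta\in(0,1/2]$, and $\varepsilon^{-2}\ln(1/\delta)\le\sqrt n$. Then there is an instance with $T=1$ and $X=\Delta_n$ for which every semidefinite formulation of every $(\varepsilon,\delta)$-relaxation has size at least*

$$n^{c_0\varepsilon^{-2}\ln(1/\delta)}.$$

*Proof.* Take the distribution above, multiply its probabilities by $2\beta$, and give the remaining probability to a scenario with zero costs. Add variables with zero costs until there are $n$ of them. The convex envelope on a face is the restriction of the envelope on $\Delta_n$. We may thus restrict every relaxation to the face $\Delta$. Omitting the period index, Proposition 6 gives

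$$Q^\beta(x^z)\le\tfrac12\ \text{ for all }z,\qquad Q^{\beta'}\ge\tfrac12+2\varepsilon\ \text{ on }\Delta(W)\text{ for all good }W.\tag{17}$$

Let $g$ be an $(\varepsilon,\delta)$-relaxation with a semidefinite formulation of size $d$. The set $Y_0=\{x\in\Delta:g(x)\le1/2\}$ has a formulation of the same size and contains all points $x^z$.

Let $W$ be good, and let $x(W)$ denote the weight of $x$ on the allowed variables. Because the costs are nonnegative, the quantile is monotone and positively homogeneous on the nonnegative orthant. Hence, (17) implies $Q^{\beta'}(x)\ge(1/2+2\varepsilon)\,x(W)$ on $\Delta$. The right-hand side is linear, so the bound also holds for the convex envelope. Every $x\in Y_0$ therefore satisfies

$$x(W)\le\frac{1/2+\varepsilon}{1/2+2\varepsilon}\le1-\varepsilon.$$

Let $Y$ be the image of $Y_0$ under the map that sums the variables of each block over the cosets of $C$. Apply Proposition 5 with $D=\lfloor\zeta r/4\rfloor$. At least half of all $W$ are good, so

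$$\varepsilon/2\le d^2\,6^r\kappa^{-D/16}.$$

We have $\kappa\ge n^{1/(3w)}$ and $\ln(1/\varepsilon)=O(r)$, and $n$ exceeds any given constant if $c_0$ is small. Consequently, $d\ge n^{\Omega(r)}$, which is the claim. □

Repeating the same period $T$ times gives this bound for every $T$. We finally show that the exponent in Corollary 1 is optimal as well.

**Corollary 2.** *There is an absolute constant $c_1>0$ with the following property. Let $\varepsilon\in(0,c_1]$, $k\ge(\varepsilon^{-2}\ln n)^2$, $\varepsilon^{-2}\ln k\le\sqrt n$, and $N\ge2k$. Then there is an instance as in Corollary 1 for which every semidefinite formulation of every $(\varepsilon,0)$-relaxation has size at least $n^{c_1\varepsilon^{-2}\ln k}$.*

*Proof.* For small $c_1$, the number $k$ is large. Use the construction of Section 5.2 with $\delta=k^{-1/8}$, and draw $2k$ independent scenarios from it. A *grid point* is an average of $r'=\lceil\varepsilon^{-2}\ln(4k)\rceil$ vertices of $\Delta$.

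The logarithm of the number of grid points and points $x^z$ is $O(\varepsilon^{-2}\ln k\ln n)=O(\sqrt k\ln k)$. A fixed empirical frequency deviates by $\delta$ in a given direction with probability at most $\exp(-4k^{3/4})$. By (15) and (16), there is thus a sample with two properties. Every $x^z$ has at most $k$ costs above $1/2$. Every grid point in a face $\Delta(W)$ with good $W$ has more than $k$ costs above $1/2+3\varepsilon$.

Let $x$ be any point of such a face, and let $\hat x$ be the average of $r'$ vertices drawn independently according to $x$. Since $2k\exp(-2r'\varepsilon^2)<1$, some outcome satisfies $c^\top\hat x\le c^\top x+\varepsilon$ for all sampled scenarios. It is a grid point of the same face. Hence, $x$ has more than $k$ costs above $1/2+2\varepsilon$.

Add $N-2k$ scenarios with zero costs and make all scenarios equally likely. Then (17) holds with $\beta'=\beta=k/N$, and the remainder of the proof of Theorem 2 applies with $r=\Theta(\varepsilon^{-2}\log k)$. □

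## 6. Conclusion

For bounded costs on a polytope in the simplex, the scenario variables of a sum of quantiles can be replaced by a linear program of polynomial size, up to fixed tolerances in the value and the level. The exponent does not deteriorate for rare events or long time horizons. Within the stated parameter ranges, no linear or semidefinite formulation improves it by more than a constant factor.

The constants in our construction are large, and we do not claim that it is competitive in its present form. Whether the first levels of the hierarchy yield useful cuts is a question for computational work. It also remains open whether the additional term $\log(1/\varepsilon)$ in the exponent is necessary for several periods, and which size is optimal when $k$ lies below the range of Corollary 2.
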